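# HOW MUCH ROBUSTNESS CAN THE CRESSIE-READ INDEX BUY? SHARP BIAS FLOORS FOR DATA INTEGRATION UNDER SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent proposal combines an internal regression sample with external coefficients by reweighting the sample under a Cressie-Read penalty. It offers the continuum of indices $k$ as a source of robustness to shift, but its theory keeps $k$ fixed. We study what can be gained when an oracle may choose any real $k$.

For canonical generalized linear models satisfying integrability and overlap conditions, we prove a lower bound that holds for all $k$ at once. Under a fixed shift, every estimator in the family stays at least of order $M_n^{-2}$ from the internal maximum likelihood estimator, where $M_n$ is the sample maximum of an envelope of a violated moment function. If that envelope has a finite fourth moment, no choice of $k$ is root-$n$ consistent.

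We then find the exact optimum in two regimes. For bounded covariates and vanishing shift, a diverging index changes the leading bias, and we compute its minimum. For linear regression with spherical Gaussian or Student covariates, an active internal-only covariate and a fixed shift that moves the intercept, the order $M_n^{-2}$ is attained. There we identify the optimal constant and a computable index that achieves it. In the Student design, root-$n$ consistency is attainable exactly when the degrees of freedom $\nu>2$ satisfy $\nu\le4$.

## 1 INTRODUCTION

Coefficients published by a large study can sharpen a regression fitted to a small study that measures more covariates. When the two populations differ, they also introduce bias. The paper *Adaptive Robust Integration of Internal Data with External Summaries under Distributional Shift* (henceforth ARI) addresses this with a family of estimators indexed by the Cressie-Read parameter $k$, followed by empirical Bayes shrinkage (EB-DRO) and an ensemble over $k$.

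ARI leaves the value of this continuum unresolved. Its expansions say that the leading bias does not depend on $k$. Its experiments, which include $k=-15$ and $k=-40$ at sample size 500, show strong dependence on $k$. Such indices are comparable to $\sqrt n$, so fixed-index asymptotics need not describe them. We ask how small the bias can be made by the best real index, chosen with full knowledge of the data and the truth.

**Related work.** Integration through empirical likelihood ($k=0$) was developed by Qin (2000), Chatterjee et al. (2016) and Han and Lawless (2019). Estes et al. (2018) added empirical Bayes shrinkage. Newey and Smith (2004) showed that fixed Cressie-Read indices are first-order equivalent under correct specification.

Under misspecification, Schennach (2007) showed that unbounded moment functions can destroy the root-$n$ convergence of empirical likelihood. The closest work to our fixed-shift analysis is Ghosh and Chaudhuri (2019). For empirical likelihood with one false constraint, they showed that an extreme observation absorbs the correction and that the multiplier is asymptotic to the reciprocal of the sample maximum. That mechanism also drives our Theorem 4. None of these results is uniform in the index.

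Gilardoni (2010) found the optimal Pinsker constant for $-2\le k\le1$. Agrawal and Horel (2021) and George et al. (2024) gave a bound valid for every $k$, which implies our Theorem 1 with $1/2$ in place of $e$.

**Our approach.** We study the Lagrange multiplier of the external constraint, which measures how hard the summary pulls on the fit. A sharp Pinsker-type inequality bounds it below for every $k$. A Rényi divergence argument shows that the optimal weights always pass this pull on to the coefficients. We then let $k$ diverge to find out how closely the bound can be approached. Our contributions are:

- We prove a bias floor for canonical GLMs that is simultaneous over $k\in\mathbb R$, under integrability and overlap conditions.
- For bounded covariates and vanishing shift, we find the first-order limit for every scaling of $k$, and the smallest leading bias. In one example the inherited share of the shift falls from 50% to below 2.7%, and cannot fall below 2.6%.
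- For Gaussian and Student linear designs with an active internal-only covariate and a fixed intercept shift, we show that the best index squares the bias rate of empirical likelihood. We find the exact constant and show that the fourth-moment condition in the floor cannot be replaced by a lower moment.

## 2 METHODS

**Problem setup.** The internal observations $(Y_i,W_i)$, $i\le n$, are i.i.d. Here $W=(X,Z)\in\mathbb R^d$, and $X\in\mathbb R^q$ is shared with the external study. The outcome follows a canonical GLM with coefficient $\beta^\star$, known dispersion $\sigma^2$, and mean function $\mu\in C^1(\mathbb R)$ with $\mu'>0$. Write $\mathbb P_n$ for the sample average, $L_n$ for the average negative log-likelihood, and $\hat\beta_I$ for its minimizer.

The external summary $\theta_n$ is deterministic and converges to some $\theta^\star$. It enters through
$$u(\beta,\theta)=X\{\mu(W^\top\beta)-\mu(X^\top\theta)\},\qquad \bar u(\beta)=\mathbb P_nu(\beta,\theta_n).$$
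The feasible weights are
$$\mathcal W_n(\beta)=\{w\in[0,\infty)^n:\ \mathbb P_nw=1,\ \mathbb P_n[w\,u(\beta,\theta_n)]=0\}.$$
Throughout, $r=k+1$. Define $\varphi_k$ by $\varphi_k(1)=0$ and $\varphi_k'(w)=(1-w^{-r})/r$, read as $\log w$ when $r=0$. Up to a factor of two in the objective, the estimator in ARI's Eq. 1 is
$$(\hat\beta_k,w)\in\arg\min\{L_n(\beta)+\mathbb P_n\varphi_k(w):\ \beta\in\mathbb R^d,\ w\in\mathcal W_n(\beta)\}.\tag{1}$$
Let $D_k=\hat\beta_k-\hat\beta_I$. The symbol $\inf_k$ ranges over all real $k$ and all global minimizers of (1). It therefore covers every data-driven or oracle choice. Probabilities are outer probabilities where needed.

**Distributional shift.** Put $U=u(\beta^\star,\theta^\star)$, $\delta=\mathbb EU$ and $\delta_n=\mathbb Eu(\beta^\star,\theta_n)$. The shift is *fixed* if $\delta\ne0$ and *vanishing* if $\delta=0$. As in ARI, let
$$J=\sigma^{-2}\mathbb E[\mu'(W^\top\beta^\star)WW^\top],\qquad G=\mathbb E[\mu'(W^\top\beta^\star)XW^\top],\qquad S=\mathbb E[UU^\top],$$
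where $S$ is used only when finite. The total variation distance from the sample to the constraint is
$$\varepsilon_n(\beta)=\min_{w\in\mathcal W_n(\beta)}\mathrm{TV}(w),\qquad \mathrm{TV}(w)=\tfrac12\mathbb P_n|w-1|.$$
It is the value of a linear program.

**Assumption 1.**

(a) (Integrability) The matrix $\mathbb E[WW^\top]$ is finite and positive definite. The supremum of $\|u(\beta,\theta)\|+\mu'(W^\top\beta)\|W\|^2$ over a neighborhood of $(\beta^\star,\theta^\star)$ is integrable.

(b) (Overlap) $\Pr(\omega^\top U<0)>0$ for every $\omega\in\mathbb R^q\setminus\{0\}$.

Part (a) makes $\hat\beta_I$ strongly consistent and asymptotically normal. Part (b) holds if $\delta=0$ and $S\succ0$. It also holds if $\beta_Z^\star\ne0$ and the covariates, apart from an intercept in $X$, have full support.

### 2.1 A LOWER BOUND FOR ALL INDICES

**Theorem 1** (Sharp index-free Pinsker inequality). *For every $n$, every $k\in\mathbb R$ and every $w\ge0$ with $\mathbb P_nw=1$,*
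$$\mathbb P_n[(w-1)\varphi_k'(w)]\ \ge\ e\,\mathrm{TV}(w)^2 .$$
*The constant $e$ cannot be increased.*

The proof is in Appendix A. Appendix B uses it to prove the next two results.

**Theorem 2** (Bias floor). *Under Assumption 1, there are $c>0$ and a ball $\mathcal B$ centered at $\beta^\star$ such that, with probability tending to one,*
$$\|D_k\|\,\|\bar u(\hat\beta_k)\|\ \ge\ c\,\varepsilon_n(\hat\beta_k)^2$$
*for every $k\in\mathbb R$ and every minimizer with $\hat\beta_k\in\mathcal B$.*

ARI's stabilized estimator is
$$\hat\beta_{\mathrm{EB},k}=\hat\beta_I+\frac{D_k}{1+D_k^\top\hat\Sigma_I^{-1}D_k},\qquad \hat\Sigma_I^{-1}=n\nabla^2L_n(\hat\beta_I).$$
Its ensemble averages these over a finite index set, with matrix weights $\hat\Sigma_I^{-1}+(D_kD_k^\top)^+$.

**Corollary 1** (Fixed shift). *Let Assumption 1 hold and let $\omega^\top\delta\ne0$. Let $F$ be the supremum of $|\omega^\top u(\beta,\theta)|$ over a neighborhood of $(\beta^\star,\theta^\star)$, and put $M_n=\max_{i\le n}F_i$. Then for some $c>0$, with probability tending to one,*
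$$\inf_k\|D_k\|\ \ge\ c\,M_n^{-2}.$$

*(i) If $F$ is bounded, no choice of $k$ makes $\hat\beta_k$ consistent.*

*(ii) If $\mathbb EF^4<\infty$, then $\sqrt n\inf_k\|\hat\beta_k-\beta^\star\|\to\infty$ in probability. Moreover, EB-DRO and its ensemble equal $\hat\beta_I+o_p(n^{-1/2})$, uniformly over all indices and all finite index sets.*

*Remark* 1. Under the conditions of (ii), searching the continuum cannot restore the root-$n$ rate before shrinkage, and it has no first-order effect after shrinkage.

### 2.2 THE BEST INDEX UNDER VANISHING SHIFT

In this subsection $W$ is bounded, $\mathbb E[WW^\top]\succ0$, $\delta=0$ and $S\succ0$. These conditions imply Assumption 1. With $\chi(t)=t\log t-t+1$, define
$$\Psi(x)=\max\{B^\top x-\mathbb E\chi(A+B^\top U):\ A\in\mathbb R,\ B\in\mathbb R^q,\ A+B^\top U\ge0\text{ a.s.}\}.\tag{2}$$
For real $\kappa\ne0$, let $\Psi_\kappa(y)=\kappa^{-2}\Psi(\kappa y)$. Let $\Psi_0(y)=\frac12y^\top S^{-1}y$, and let $\Psi_{\pm\infty}$ be zero at the origin and infinite elsewhere. Set
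$$H_\kappa(y)=\arg\min_h\{\tfrac12h^\top Jh+\Psi_\kappa(y+Gh)\},\qquad \Delta_n=\bar u(\hat\beta_I).$$

**Theorem 3** (First-order limit of the whole family). *Assume the conditions of this subsection, and let $0<s_n\to0$.*

*(i) If $\Delta_n=O_p(s_n)$ and $k_ns_n\to\kappa\in[-\infty,\infty]$ in probability, then*
$$D_{k_n}=s_nH_\kappa(\Delta_n/s_n)+o_p(s_n).$$

*(ii) If $\delta_n/s_n\to y\ne0$ and $\sqrt n\,s_n\to\infty$, then*
$$s_n^{-1}\inf_k\|\hat\beta_k-\beta^\star\|\ \xrightarrow{p}\ \min_{\kappa\in[-\infty,\infty]}\|H_\kappa(y)\|\ >\ 0 .$$

*Remark* 2. Every fixed index gives $H_0(y)=-(J+G^\top S^{-1}G)^{-1}G^\top S^{-1}y$. This is the index-free bias of ARI's Lemma A7, with two signs corrected. Writing $B=A\lambda$ in (2) and maximizing over $A$ gives
$$\Psi(x)=\exp\Big(\max_\lambda\big\{\lambda^\top x-\mathbb E[(1+\lambda^\top U)\log(1+\lambda^\top U)]\big\}\Big)-1,$$
where $\lambda$ satisfies $1+\lambda^\top U\ge0$ a.s. Thus $\Psi$ grows exponentially. Taking $s_n=n^{-1/2}$ shows that all indices $o(\sqrt n)$ are first-order equivalent, while indices of order $\sqrt n$ give different estimators.

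With one summary, the gain has a simple form.

**Corollary 2** (The squared range replaces the variance). *In Theorem 3(ii), let $q=1$ and $\Gamma=GJ^{-1}G^\top$, and let $R=\operatorname{ess\,sup}U-\operatorname{ess\,inf}U$. Then*
$$\|H_0(y)\|=\frac{\|J^{-1}G^\top\|\,|y|}{\Gamma+S},\qquad \min_\kappa\|H_\kappa(y)\|=\frac{\|J^{-1}G^\top\|\,|y|}{\Gamma+S^*},$$
*where $S^*=\max\{S,\ \sup_{x\ne0}x/\Psi'(x)\}$ satisfies*
$$\|U\|_\infty^2/e\ \le\ S^*\ \le\ R^2/e .$$

Both results are proved in Appendix C.

### 2.3 THE BEST INDEX UNDER FIXED SHIFT

We now give models in which Corollary 1 is attained.

**Assumption 2.** The model is linear, $\mu(t)=t$, with $\theta_n=\theta^\star$ and $\beta_Z^\star\ne0$. The covariates are $W=(1,V)$, $V=(V_X,Z)$ and $X=(1,V_X)$. One of the following holds.

(G) $V$ is standard Gaussian. We then set $a_n=\sqrt{2\log n}$ and let $\mathcal C$ be the closed unit ball of $\mathbb R^{d-1}$.

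(S) $V$ is spherical Student with $\nu>2$ degrees of freedom, so its density is asymptotic to $c_\nu\|v\|^{-\nu-d+1}$ at infinity. We then set $a_n=n^{1/\nu}$ and let $\mathcal C$ consist of the origin and the points of a Poisson process with intensity $c_\nu\|v\|^{-\nu-d+1}dv$.

Assumption 2 implies Assumption 1. Give the intercept index $0$, so that $\delta_0=\beta_0^\star-\theta_0^\star$. Let $b$ be the non-intercept part of $\beta^\star-(\theta^\star,0)$. Put $\iota=(1,0,\dots,0)\in\mathbb R^q$ and $g(v)=(b^\top v)(1,v_X)\in\mathbb R^q$. Consider the dual linear programs
$$\rho=\min\Big\{m(\mathcal C):\ m\ge0,\ \int g\,dm=-\delta_0\iota\Big\}=\max\big\{\delta_0\ell_0:\ 1+\ell^\top g\ge0\text{ on }\mathcal C\big\},\tag{3}$$
over measures $m$ on $\mathcal C$ and vectors $\ell\in\mathbb R^q$. When $\delta_0\neq0$, both solutions are almost surely unique (Lemma A2). From them define
$$\xi=\Big(\ell_0,\ \int v\,\{\ell^\top(1,v_X)\}\,dm(v)\Big)\in\mathbb R^d .$$

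**Theorem 4** (Exact optimum over all indices). *Let Assumption 2 hold with $\delta_0\ne0$, and put $\hat\varepsilon=\varepsilon_n(\hat\beta_I)$.*

*(i) For any data-dependent $k\ge0$ with $k=O_p(a_n)$,*
$$\big(a_n\hat\varepsilon,\ \ (k+1)\,a_n\,e^{-(k+1)\hat\varepsilon}D_k\big)\ \xrightarrow{d}\ (\rho,\ -J^{-1}\xi).$$

*(ii) Over all real indices,*
$$a_n^2\inf_k\|D_k\|\ \xrightarrow{d}\ e\,\rho\,\|J^{-1}\xi\|\in(0,\infty).$$

*(iii) The index $\hat k=1/\hat\varepsilon$ attains this optimum: $\|D_{\hat k}\|/\inf_k\|D_k\|\xrightarrow{p}1$.*

*Remark* 3. With $\omega=\iota$, the maximum $M_n$ in Corollary 1 has order $a_n$. Empirical likelihood has displacement of order $a_n^{-1}$. Raising $k$ multiplies it by approximately $e^{(k+1)\hat\varepsilon}/(k+1)$. This factor first falls and then rises, and its minimum is $e\hat\varepsilon$.

In the Gaussian case, the improvement costs no first-order efficiency when there is no shift.

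**Proposition 1.** *Under Assumption 2(G), let $\tilde k=\min\{1/\hat\varepsilon,\log n\}$. If $\delta_0\ne0$, then $\tilde k$ attains the optimum in Theorem 4. If $\delta=0$, then*
$$\sqrt n(\hat\beta_{\tilde k}-\beta^\star)\xrightarrow{d}\mathcal N\big(0,(J+G^\top S^{-1}G)^{-1}\big).$$

The proofs are in Appendices D and E.

**Summary.** Theorem 2 limits every index. Theorem 3 gives the best leading bias for bounded covariates and vanishing shift. Theorem 4 gives the best rate and constant in two unbounded designs under fixed shift.

## 3 WORKED EXAMPLES

**(A) A rare risk factor.** Take linear regression with $\sigma=1$, $X=1$ and $\beta_Z^\star=1$. Let $Z$ be a standardized Bernoulli($\pi$) variable with $\pi<1/2$, and let the shift be as in Theorem 3(ii). Then $U=Z$ and $\Gamma=S=1$, so every fixed index inherits half of the shift. The best index inherits the fraction $1/(1+S^*)$, where
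$$\frac{1-\pi}{e\pi}\le S^*\le\frac1{e\pi(1-\pi)}.$$
For $\pi=0.01$ this fraction lies between 2.6% and 2.7%. As $\pi\to0$, the improvement factor is unbounded and the ratio of the two bounds tends to one.

**(B) Gaussian covariates.** Under Assumption 2(G) with $\delta_0\neq0$, put $\tau=\|\beta_Z^\star\|$. Lemma A2 gives $\rho=|\delta_0|/\tau$ and $\|\xi\|=(\tau^2+\delta_0^2)^{1/2}/\tau^2$. Hence
$$(\log n)\,\inf_k\|\hat\beta_k-\beta^\star\|\ \xrightarrow{p}\ \frac{e\,\sigma^2|\delta_0|\sqrt{\tau^2+\delta_0^2}}{2\tau^3}.$$
The optimum is attained at $k\sim\tau\sqrt{2\log n}/|\delta_0|$. Empirical likelihood has error of exact order $(\log n)^{-1/2}$.

**(C) Student covariates.** Take Assumption 2(S) with $\delta_0\ne0$. If $\nu>4$, the smallest error over all indices has exact order $n^{-2/\nu}$, which is slower than $n^{-1/2}$. If $2<\nu\le4$, the choice $k=n^{1/4}$ gives $D_k=O_p(n^{-1/4-1/\nu})=O_p(n^{-1/2})$. So some index rule is root-$n$ consistent if and only if $\nu\le4$. The case $\nu=4$ shows that no moment of order below four suffices in Corollary 1(ii).

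**(D) Logistic regression.** If $X$ contains an intercept, the corresponding coordinate of $u$ is bounded by one. Shifting the external intercept while keeping the covariate law unchanged gives $\delta_0\ne0$. Under Assumption 1, Corollary 1(i) then shows that no index rule is consistent, even with unbounded covariates.

## 4 DISCUSSION

The Cressie-Read index can do more than fixed-index theory suggests. It can reduce the leading bias by an arbitrarily large factor, and it can square the rate at which the bias vanishes. The floor in Theorem 2 limits both gains. This floor concerns the family (1), not all estimators, since $\hat\beta_I$ is root-$n$ consistent under every shift. With a finite fourth moment, recovering that rate requires a step outside the family, such as ARI's shrinkage.

**Future directions.** We have not found the optimal constant under fixed shift for nonlinear links, or for shifts with $\delta_0=0$. Our results also concern global minimizers of (1), whose weights may vanish when $k<-1$. A dual solver restricted to positive weights can return a different estimator in that case, and would need its own analysis.

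## REFERENCES

Anonymous. Adaptive robust integration of internal data with external summaries under distributional shift. Manuscript. (ARI)

R. Agrawal and T. Horel. Optimal bounds between $f$-divergences and integral probability metrics. *JMLR*, 2021.

N. Chatterjee, Y.-H. Chen, P. Maas and R. J. Carroll. Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. *JASA*, 2016.

J. P. Estes, B. Mukherjee and J. M. G. Taylor. Empirical Bayes estimation and prediction using summary-level information from external big data sources adjusting for violations of transportability. *Statistics in Biosciences*, 2018.

I. George, A. Zheng and A. Bansal. Divergence inequalities with applications in ergodic theory. arXiv:2411.17241, 2024.

S. Ghosh and S. Chaudhuri. Maximum likelihood under constraints: degeneracies and random critical points. arXiv:1910.01396, 2019.

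G. L. Gilardoni. On Pinsker's and Vajda's type inequalities for Csiszár's $f$-divergences. *IEEE Trans. Inf. Theory*, 2010.

P. Han and J. F. Lawless. Empirical likelihood estimation using auxiliary summary information with different covariate distributions. *Statistica Sinica*, 2019.

W. K. Newey and R. J. Smith. Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica*, 2004.

J. Qin. Combining parametric and empirical likelihoods. *Biometrika*, 2000.

S. I. Resnick. *Extreme Values, Regular Variation, and Point Processes*. Springer, 1987.

S. M. Schennach. Point estimation with exponentially tilted empirical likelihood. *Annals of Statistics*, 2007.

T. van Erven and P. Harremoës. Rényi divergence and Kullback-Leibler divergence. *IEEE Trans. Inf. Theory*, 2014.

## APPENDIX A  PROOF OF THEOREM 1

**An elementary inequality.** For all $x,y>0$,
$$e^x-\frac1{1+y}\ \ge\ e\,\frac{xy}{x+y}.\tag{4}$$
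Taylor's formula at $1$ gives $e^x-ex=(1-x)^2\int_0^1(1-s)e^{1+s(x-1)}ds$. The integral increases in $x$ and equals one at $x=0$, so $e^x-ex\ge(1-x)^2$. If $x\le y$, this and Cauchy-Schwarz give
$$e^x-\frac{exy}{x+y}=e^x-ex+\frac{ex^2}{x+y}\ge(1-x)^2+\frac{x^2}y\ge\frac1{1+y}.$$
If $x>y$, the left side of (4) is at least $x+y^2/2+y/(1+y)\ge x+y/2$. Then (4) follows from
$$(x+y/2)\frac{x+y}{xy}=\frac32+\frac xy+\frac y{2x}\ge\frac32+\sqrt2>e .$$

**The bound.** If $r\ge0$ and some weight is zero, the left side in Theorem 1 is infinite. By continuity we may therefore assume $w>0$ and $r\ne0$. For distinct positive probability vectors $p,p'$, put
$$I_r(p,p')=\sum_i(p_i-p_i')\frac{1-(p_i/p_i')^{-r}}r,\qquad t=\tfrac12\sum_i|p_i-p_i'|.$$
It suffices to show $I_r\ge et^2$. Since $I_r(p,p')=I_{-r}(p',p)$, we may take $r>0$.

Let $\bar p_i=(p_i+p_i')/2$ and $z_i=(p_i-p_i')/\bar p_i$. We have $|\log(p_i/p_i')|\ge|z_i|$, and $1-e^{-s}\ge s/(1+s)$ for $s\ge0$. Hence
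$$I_r\ge\sum_{z_i<0}\bar p_i\,\frac{|z_i|(e^{r|z_i|}-1)}r+\sum_{z_i\ge0}\bar p_i\,\frac{z_i^2}{1+rz_i}.$$
Both summands are convex in $|z_i|$, and $\sum\bar p_i|z_i|=t$ over each group. Put $\pi=\sum_{z_i<0}\bar p_i$, $x=rt/\pi$ and $y=rt/(1-\pi)$, so that $xy/(x+y)=rt$. Jensen's inequality on each group, followed by (4), gives
$$I_r\ge\frac tr\Big(e^x-\frac1{1+y}\Big)\ge et^2 .$$

**Sharpness.** Fix $t\in(0,1)$ and take $r=1/t$, $w_1=1+(n-1)t$, and $w_i=1-t$ for $i>1$. As $n\to\infty$, the ratio of the left side to $\mathrm{TV}(w)^2$ tends to $(1-t)^{-1/t}$. This tends to $e$ as $t\downarrow0$. $\square$

## APPENDIX B  PROOFS OF THEOREM 2 AND COROLLARY 1

From here on, constants do not depend on $k$ or $n$. At a minimizer of (1), $u_i$ means $u_i(\hat\beta_k,\theta_n)$.

**Lemma A1** (Multipliers). *Under Assumption 1 there are a ball $\mathcal B$ centered at $\beta^\star$, a constant $C$, and events $E_n$ that almost surely hold for all large $n$, with the following property. On $E_n$, for every $k$, every minimizer with $\hat\beta_k\in\mathcal B$ has multipliers $\gamma\in\mathbb R$ and $\eta\in\mathbb R^q$ satisfying*
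$$\varphi_k'(w_i)\ge\gamma-\eta^\top u_i,\quad\text{with equality if }w_i>0,\tag{5}$$
$$\nabla L_n(\hat\beta_k)+\mathbb P_n[w\,\mu'(W^\top\hat\beta_k)WX^\top]\,\eta=0,\tag{6}$$
$$e\,\mathrm{TV}(w)^2\le\mathbb P_n[(w-1)\varphi_k'(w)]\le\eta^\top\bar u(\hat\beta_k),\qquad\|\eta\|\le C\|D_k\|.\tag{7}$$

*Proof.* **Step 1: bounded feasible weights.** By overlap and compactness of the unit sphere, there are $c_0>0$ and finitely many points in the support of $W$ such that, for each unit $\omega$, one of these points has $\omega^\top U\le-2c_0$. By continuity, we can choose balls $O_j$ around these points and a ball $\mathcal B$ so that the following holds for large $n$. For each unit $\omega$ there is $j$ with
$$\omega^\top u(\beta,\theta_n)\le-c_0\quad\text{whenever }W\in O_j,\ \beta\in\mathcal B.\tag{8}$$
For suitable $\pi_0,C_0>0$, let $E_n$ require that:

- $\mathbb P_n(O_j)\ge\pi_0$ for all $j$;
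- $\|\bar u\|$ and $\|\nabla^2L_n\|$ are at most $C_0$ on $\mathcal B$;
- $\hat\beta_I$ lies in the concentric ball of half the radius.

Step 4 adds one more requirement. Each holds eventually by the strong law and the consistency of $\hat\beta_I$.

Fix $\beta\in\mathcal B$. By (8), the convex hull of the sample means of $u$ within the sets $O_j$ contains the ball of radius $c_0$ about zero. Write $-c_0\bar u(\beta)/C_0$ as a convex combination of these means, with coefficients $\alpha_j$. Then
$$w_i^0=\frac{c_0}{c_0+C_0}+\frac{C_0}{c_0+C_0}\sum_j\frac{\alpha_j1\{W_i\in O_j\}}{\mathbb P_n(O_j)}$$
belongs to $\mathcal W_n(\beta)$. It satisfies $1/K\le w_i^0\le K$ for a constant $K$.

**Step 2: first-order conditions.** Take $\beta=\hat\beta_k$. If $r\ge0$, then $\varphi_k'(0+)=-\infty$, and moving toward $w^0$ shows that the optimal weights are positive. If $r<0$, then $\varphi_k$ is continuously differentiable up to zero.

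By (8), the vectors $(1,u_i)$ span $\mathbb R^{q+1}$. The direction $w^0-w$ preserves the equality constraints and strictly increases every zero weight. The Mangasarian-Fromovitz condition therefore holds, and (5) and (6) are the Karush-Kuhn-Tucker conditions.

The constraints and (5) give
$$\eta^\top\bar u(\hat\beta_k)=\mathbb P_n[(w-1)(\gamma-\eta^\top u)]\ge\mathbb P_n[(w-1)\varphi_k'(w)].$$
Together with Theorem 1, this proves the first part of (7).

**Step 3: the weights cannot collapse.** Let $p=w/n$, let $p'$ be uniform, and let $\mathsf R_\alpha$ denote Rényi divergence. For $k\le-1/2$, the penalty $\mathbb P_n\varphi_k(w)$ is a strictly increasing function of $\mathsf R_{-k}(p\|p')$. For $k\ge-1/2$, it is a strictly increasing function of $\mathsf R_{1+k}(p'\|p)$. In both cases the order is at least $1/2$.

The same divergence evaluated at $w^0$ is at most $\log K$. By optimality, it is at most $\log K$ at $w$. Rényi divergence is nondecreasing in its order (van Erven and Harremoës, 2014, Theorem 3), and $\mathsf R_{1/2}=-2\log\mathbb P_n\sqrt w$ in either direction. Hence $\mathbb P_n\sqrt w\ge K^{-1/2}$. Since $\mathbb P_nw=1$, the Paley-Zygmund inequality yields
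$$\mathbb P_n\{w\ge1/(4K)\}\ge1/(4K).$$

**Step 4: the multiplier moves the estimator.** Suppose $\eta\ne0$ and put $\omega=\eta/\|\eta\|$. By (5), $w_i$ is a nonincreasing function of $\omega^\top u_i$. The sets $\{w\ge1/(4K)\}$ and $\{\omega^\top u\le-c_0\}$ are therefore nested. Their intersection has empirical mass at least $\pi_1=\min\{\pi_0,1/(4K)\}$.

Choose $R_0$ large, and add to $E_n$ the requirement $\mathbb P_n(\|W\|>R_0)\le\pi_1/2$. On the part of the intersection where $\|W\|\le R_0$, the derivative $\mu'(W^\top\hat\beta_k)$ is bounded below. So is $|\omega^\top X|$, because $|\omega^\top u|\ge c_0$ and $|\mu(W^\top\hat\beta_k)-\mu(X^\top\theta_n)|$ is bounded above. Multiplying (6) by $(\omega,0)^\top$ gives
$$C_0\|D_k\|\ge\|\nabla L_n(\hat\beta_k)\|\ge\|\eta\|\,\mathbb P_n[w\,\mu'(W^\top\hat\beta_k)(\omega^\top X)^2]\ge c\|\eta\|.\qquad\square$$

*Proof of Theorem 2.* Combine (7) with $\mathrm{TV}(w)\ge\varepsilon_n(\hat\beta_k)$. $\square$

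*Proof of Corollary 1.* Shrink $\mathcal B$ so that it is covered by the neighborhood defining $F$, and so that $|\omega^\top\bar u|\ge|\omega^\top\delta|/2$ on $\mathcal B$ with probability tending to one. For $\beta\in\mathcal B$, feasible weights satisfy
$$|\omega^\top\bar u(\beta)|=|\mathbb P_n[(w-1)\omega^\top u]|\le2M_n\mathrm{TV}(w).$$
Theorem 2 and $\|\bar u\|\le C_0$ now give the bound when $\hat\beta_k\in\mathcal B$. Otherwise $\|D_k\|$ exceeds a positive constant, which suffices because $M_n\ge|\omega^\top\delta|/2$. Part (i) follows.

If $\mathbb EF^4<\infty$, then $M_n=o_p(n^{1/4})$. Since $\hat\beta_I-\beta^\star=O_p(n^{-1/2})$, the first claim in (ii) follows. Also, uniformly in $k$,
$$\|\hat\beta_{\mathrm{EB},k}-\hat\beta_I\|\le\frac C{n\|D_k\|}=o_p(n^{-1/2}),\qquad\|(D_kD_k^\top)^+\|=\|D_k\|^{-2}=o_p(n).$$
All ensemble weights thus have eigenvalues between $cn$ and $Cn$. The ensemble is therefore within a constant multiple of $\sup_k\|\hat\beta_{\mathrm{EB},k}-\hat\beta_I\|$ of $\hat\beta_I$. $\square$

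## APPENDIX C  PROOFS OF THEOREM 3 AND COROLLARY 2

On the feasible cone in (2), overlap gives $\|B\|\le CA$, and Jensen's inequality gives $\mathbb E\chi(A+B^\top U)\ge\chi(A)$. The objective is continuous and strictly concave, and it tends to $-\infty$ at infinity, locally uniformly in $x$. Its maximizer is therefore unique, and Danskin's theorem gives $\nabla\Psi(x)=B$ at that maximizer. Each $H_\kappa$ is continuous: this follows from strong convexity for finite $\kappa$, and $H_{\pm\infty}$ is linear because $G$ has full row rank.

*Proof of Theorem 3.* Almost surely, $E_n$ holds eventually, $\hat\beta_I\to\beta^\star$, all $W_i$ lie in the support of $W$, and their empirical law converges weakly. Fix such an outcome. We prove that, along any subsequence,
$$\Delta_n/s_n\to y\ \text{ and }\ ks_n\to\kappa\quad\Longrightarrow\quad D_k/s_n\to H_\kappa(y).\tag{9}$$

**Localization.** As a function of $\beta_X$, the vector $\bar u(\beta)$ is the gradient of a convex function. Its Hessian $\mathbb P_n[\mu'XX^\top]$ is uniformly positive definite near $\beta^\star$. Hence $\bar u(\beta')=0$ for some $\beta'=\hat\beta_I+O(s_n)$. Unit weights are feasible at $\beta'$, so
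$$L_n(\hat\beta_k)\le L_n(\beta')\le L_n(\hat\beta_I)+O(s_n^2).$$
Since $L_n$ is convex and locally strongly convex, $D_k=O(s_n)$.

By (7), $\eta$ and $\mathrm{TV}(w)$ are $O(s_n)$. Some weight is at least one and some is at most one, so (5) gives $\gamma=O(s_n)$. Pass to a subsequence on which $D_k/s_n\to h$ and $\eta/s_n\to\bar\eta$. Then
$$\bar u(\hat\beta_k)/s_n\to y':=y+Gh,\qquad Jh+G^\top\bar\eta=0,\tag{10}$$
where the second relation comes from (6). To conclude $h=H_\kappa(y)$, it remains to show that $\bar\eta=\nabla\Psi_\kappa(y')$ for finite $\kappa$, and that $y'=0$ for infinite $\kappa$.

For $r\ne0$, condition (5) reads
$$w_i=(t_i)_+^{-1/r},\qquad t_i=1-r(\gamma-\eta^\top u_i),$$
with $t_i>0$ when $r>0$. For $r=0$ it reads $w_i=\exp(\gamma-\eta^\top u_i)$.

**Case $\kappa=0$.** Uniformly in $i$, we have $w_i-1=\gamma-\eta^\top u_i+o(s_n)$. Substituting into $\bar u=-\mathbb P_n[(w-1)u]$ gives $y'=S\bar\eta$.

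**Case $\kappa=\pm\infty$.** Here $t_i\le1+C|r|s_n$ and $|r|^{-1}\log(1+C|r|s_n)=o(s_n)$. So $\min_iw_i\ge1-o(s_n)$ if $r>0$, and $\max_iw_i\le1+o(s_n)$ if $r<0$. In either case $\mathrm{TV}(w)=o(s_n)$, and hence $y'=0$.

**Case $0<|\kappa|<\infty$.** Write $t_i=A_n+B_n^\top u_i$. Along a further subsequence, $A_n\to A$ and $B_n=r\eta\to B=\kappa\bar\eta$. Put $T=A+B^\top U$, $x=\kappa y'$ and $z_i=r(w_i-1)$. The constraints give $\mathbb P_nz=0$ and $\mathbb P_n[zu]\to-x$.

For either sign of $r$, $z_i$ is a nonincreasing function of $t_i$. Since $|r|\to\infty$, this function converges to $-\log t$ uniformly on compact subsets of $(0,\infty)$.

Take any $T'=A'+B'^\top U$ with $T'\ge\zeta_0>0$ a.s., and put $t_i'=A'+B'^\top u_i$. Fix $0<\zeta<\zeta_0/2$. For large $n$, we have $t_i'-t_i>0$ wherever $t_i<\zeta$. Hence, uniformly in $i$,
$$z_i(t_i'-t_i)\ge-(t_i'-t_i)\log(t_i\vee\zeta)-o(1).$$
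Averaging and passing to the limit gives
$$(B'-B)^\top x\le\mathbb E[(T'-T)\log(T\vee\zeta)].$$
As $\zeta\downarrow0$, the integrand is bounded above and decreases. The inequality therefore forces $T>0$ a.s., and convexity of $\chi$ gives
$$(B'-B)^\top x\le\mathbb E[(T'-T)\log T]\le\mathbb E\chi(T')-\mathbb E\chi(T).$$
Such pairs $(A',B')$ are dense in the feasible cone, so $(A,B)$ solves (2). Thus $\kappa\bar\eta=\nabla\Psi(\kappa y')$, which proves (9).

**Conclusion.** Part (i) follows from (9), continuity of $H_\kappa$ and tightness of $\Delta_n/s_n$.

In part (ii), $\Delta_n=\delta_n+O_p(n^{-1/2})$, so we may pass to subsequences on which $\Delta_n/s_n\to y$ almost surely. By (9), the upper limit of $s_n^{-1}\inf_k\|D_k\|$ is at most $\|H_\kappa(y)\|$ for every $\kappa$. Applying (9) to nearly minimizing indices, and using compactness of $[-\infty,\infty]$, shows that the lower limit equals $\|H_\kappa(y)\|$ for some $\kappa$.

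This minimum is positive. Indeed, if $h=0$, then (7) gives $\eta=o(s_n)$ and $\mathrm{TV}(w)=o(s_n)$, so $y=y'=0$. Finally, $\hat\beta_I-\beta^\star=o_p(s_n)$. $\square$

*Proof of Corollary 2.* By (10), $h=-J^{-1}G^\top\bar\eta$ and $y'=y-\Gamma\bar\eta$. Since $\bar\eta\ne0$,
$$\bar\eta=\frac y{\Gamma+y'/\bar\eta}.$$
The ratio $y'/\bar\eta$ equals $S$ at $\kappa=0$ and equals $0$ at $\kappa=\pm\infty$. Otherwise it equals $x/\Psi'(x)$, where $x=\kappa y'$ solves $x+\Gamma\Psi'(x)=\kappa y$. The function $\Psi'$ is continuous and nondecreasing with $\Psi'(0)=0$, so $x$ takes every nonzero value as $\kappa$ does. This proves both formulas.

For the upper bound, $|\bar u(\hat\beta_k)|\le(R+o(1))\mathrm{TV}(w)$. Then (7) gives $\bar\eta y'\ge e\,y'^2/R^2$, so $y'/\bar\eta\le R^2/e$.

For the lower bound, let $M=\|U\|_\infty$. After changing the signs of $U$ and $x$ if necessary, assume $\operatorname{ess\,inf}U=-M$. Let $(A,B)$ solve (2) at $x=M$, so that $B=\Psi'(M)>0$, and put $T=A+BU$. Stationarity under rescaling of $(A,B)$ and Jensen's inequality give
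$$BM=\mathbb E[T\log T]\ge A\log A.$$
Feasibility gives $A\ge BM$. Hence $A\le e$ and $B\le e/M$, so $M/\Psi'(M)\ge M^2/e$. $\square$

## APPENDIX D  PROOF OF THEOREM 4

**Lemma A2** (The limiting program). *Under Assumption 2, the set $\mathcal C_n=\{V_i/a_n:i\le n\}$ converges in distribution to $\mathcal C$ in the Hausdorff metric. Almost surely, zero is interior to the convex hull of $g(\mathcal C)$. If $\delta_0\ne0$, then almost surely (3) has unique solutions, $\rho>0$ and $\xi\ne0$. In case (G), with $\tau=\|\beta_Z^\star\|$ and $s=\operatorname{sgn}\delta_0$,*
$$\rho=|\delta_0|/\tau,\qquad\xi=(s/\tau,\ 0,\ -\rho\beta_Z^\star/\tau^2).$$

*Proof.* **Convergence.** In case (G), $n\Pr(\|V\|>(1+\zeta)a_n)\to0$ for every $\zeta>0$. Also $n\Pr(V/a_n\in O)\to\infty$ for every open $O$ meeting the unit ball. A finite covering argument gives the claim.

In case (S), $n\Pr(V/a_n\in\cdot)$ converges to the stated intensity outside every ball about zero. For i.i.d. points, this implies convergence of the point process there to the Poisson process (Resnick, 1987, Proposition 3.21). Every ball about zero meets $\mathcal C$, and meets $\mathcal C_n$ with probability tending to one. Hausdorff convergence follows.

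**Existence.** Let $\ell=(\ell_0,\ell_X)\ne0$. Then $\ell^\top g(v)=(b^\top v)(\ell_0+\ell_X^\top v_X)$ is negative for all small $v$ in a nonempty open cone. If $\ell_0\ne0$, take the cone $\{\ell_0b^\top v<0\}$. Otherwise take $\{b^\top v<0<\ell_X^\top v_X\}$, which is nonempty because $b_Z=\beta_Z^\star\ne0$.

Almost surely, $\mathcal C$ meets every open cone arbitrarily near zero. In case (S) this holds because each truncated cone has infinite intensity, and countably many cones suffice. Thus zero is interior to the compact convex hull of $g(\mathcal C)$.

Both sides of (3) equal the gauge of $-\delta_0\iota$ with respect to this hull, and both are attained. In particular $\rho>0$ and $\ell_0=\rho/\delta_0\ne0$. Every optimal $m$ is supported on the contact set $\{1+\ell^\top g=0\}$ of every optimal $\ell$.

**Uniqueness in case (S).** The determinant of $q+1$ vectors $(1,g(v^j))$ is a nonzero polynomial in the points $v^j$, because $1$ and the coordinates of $g$ are linearly independent polynomials. So is $\det(\iota,g(v^1),\dots,g(v^{q-1}))$. Almost surely, neither vanishes at distinct Poisson points.

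A contact set therefore has at most $q$ points, and a feasible measure supported on it needs at least $q$ atoms. The $q$ vectors $g(v)$ at the contact points are independent, because the vectors $(1,g(v))$ are independent and $1=-\ell^\top g(v)$ there. They determine both $m$ and $\ell$.

**Uniqueness in case (G).** Take $v^*=(0,-s\beta_Z^\star/\tau)$, let $m$ put mass $|\delta_0|/\tau$ at $v^*$, and let $\ell=(s/\tau,\ b_X/\tau^2)$. This $m$ is feasible. For $v\in\mathcal C$, put $x=b_X^\top v_X$ and $y=b_Z^\top v_Z\in[-\tau,\tau]$. Then
$$\tau^2\{1+\ell^\top g(v)\}=\tau^2+(s\tau+x)(x+y).$$
The right side is affine in $y$. It equals $x^2$ at $y=-s\tau$ and $\tau^2+(x+s\tau)^2$ at $y=s\tau$. It is therefore nonnegative, and it vanishes only if $y=-s\tau$, that is, only at $v^*$. So the pair is optimal and $m$ is unique.

Any optimal $\ell$ has $\ell_0=s/\tau$, and $1+\ell^\top g$ attains its minimum over the sphere at $v^*$. Its derivative in the tangent directions $v_X$ vanishes there, which forces $\ell_X=b_X/\tau^2$. Substitution gives $\xi$. $\square$

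*Proof of Theorem 4.* Apply Skorokhod's representation theorem to $(\mathcal C_n,\hat\beta_I,\mathbb P_nWW^\top,1_{E_n})$, and draw each dataset from its conditional law given these statistics. We may then assume that they converge almost surely. Fix an outcome for which Lemma A2 also holds. Constants may depend on this outcome.

Let $v_i=V_i/a_n$ and $N_n=\operatorname{diag}(a_n,a_n^2I_{q-1})$. For any sequence $\beta_n\to\beta^\star$, put $g_i=N_n^{-1}u_i(\beta_n,\theta^\star)$. Since the $v_i$ are bounded, direct substitution gives $\|g_i\|\le C\|W_i\|/a_n$ and
$$\max_i\|g_i-g(v_i)\|\to0,\qquad\mathbb P_n\|g\|^2=O(a_n^{-2}),\qquad a_n\mathbb P_ng\to\delta_0\iota.\tag{11}$$
By Lemma A2, the convex hull of the $g_i$ eventually contains a fixed ball about zero.

**Step 1: $a_n\hat\varepsilon\to\rho$.** Take $\beta_n=\hat\beta_I$. Move the mass of the optimal $m$ to the nearest points $v_i$, obtaining masses $m_i$ with $a_n\mathbb P_ng+\sum_im_ig_i\to0$. Because the hull contains a fixed ball, adding nonnegative masses of total $o(1)$ makes this expression exactly zero. The weights
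$$w_i=\frac{a_n+nm_i}{a_n+\sum_jm_j}\ \ge\ 1-\epsilon,\qquad\epsilon=\frac{\rho+o(1)}{a_n},\tag{12}$$
are then feasible and have $\mathrm{TV}(w)\le\epsilon$.

Conversely, let $w$ attain $\hat\varepsilon$ and let $\ell$ solve (3). Then $\ell^\top g_i\ge-1-o(1)$ and $\mathbb P_n(1-w)_+^2\le\hat\varepsilon$. By Cauchy-Schwarz and (11),
$$0=\mathbb P_n[w\,\ell^\top g]\ge\frac{\rho+o(1)}{a_n}-(1+o(1))\hat\varepsilon-\frac{C\sqrt{\hat\varepsilon}}{a_n}.$$
Since $\hat\varepsilon\to0$, the two bounds give the claim.

**Step 2: nonnegative indices.** We show that, for any sequence $k\ge0$ with $\hat\beta_k\to\beta^\star$,
$$D_k=-\frac{\exp\{(\rho+o(1))\,r/a_n\}}{r\,a_n}\,\{J^{-1}\xi+o(1)\}.\tag{13}$$
No upper bound on $k$ is imposed here.

Take $\beta_n=\hat\beta_k$. By (5), $w_i^{-r}=1-r\gamma+r\eta^\top u_i$. Multiplying by $w_i$ and averaging gives $1-r\gamma=\mathbb P_nw^{1-r}>0$. Write this number as $c_n^{-r}$. Then
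$$w_i=c_n(1+f_i),\qquad f_i=t_i^{-1/r}-1,\qquad t_i=1+\ell_n^\top g_i>0,\qquad\eta=\frac{c_n^{-r}}rN_n^{-1}\ell_n,$$
where the last equation defines $\ell_n$. Since $t_i>0$ and the hull of the $g_i$ contains a fixed ball, $\ell_n$ is bounded. As $r\ge1$, for each $\zeta\in(0,1)$,
$$|f_i|\le\frac{|\ell_n^\top g_i|}{r\zeta^2}\quad\text{when }t_i\ge\zeta.\tag{14}$$

Put $m_i=(a_n/n)f_i1\{t_i<1/2\}\ge0$. The constraint $\mathbb P_n[(1+f)g]=0$, together with (11) and (14), gives
$$\sum_im_ig_i\to-\delta_0\iota .$$
Multiplying by $-\ell_n^\top$ shows that $\sum_im_i(1-t_i)$ is bounded. Hence $\sum_im_i$ is bounded.

By Chebyshev's inequality and (11), $\mathbb P_n(t<1/2)=O(a_n^{-2})$. With (14), this shows that the total mass on $\{\zeta\le t_i<1/2\}$ tends to zero for every $\zeta>0$. Thus $\sum_im_it_i\to0$.

Every subsequential limit of $\ell_n$, and of the measure with masses $m_i$ at $v_i$, is therefore feasible in (3) and satisfies complementary slackness. By uniqueness, these converge to the solutions $\ell$ and $m$.

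Normalization and (14) now give
$$c_n^{-1}=1+\mathbb P_nf=1+\frac{\rho+o(1)}{a_n}+O\Big(\frac1{ra_n}\Big).$$
Hence $c_n^{1-r}=\exp\{(\rho+o(1))r/a_n+o(1)\}$. Equation (6) becomes
$$\{J+o(1)\}D_k=-\frac{c_n^{1-r}}{ra_n}\,\mathbb P_n\big[(1+f)\,W\,\{\ell_n^\top(1,v_X)\}\big].$$
The average on the right splits into three parts:

- The term without $f$ tends to $(\ell_0,0)$, because $\mathbb P_nW\to(1,0)$ and $\mathbb P_n\|W\|^2/a_n\to0$.
- The term with $f$ on $\{t_i\ge1/2\}$ is $O(1/a_n)$ by (14).
- The remainder is $\sum_im_i(1/a_n,v_i)\{\ell_n^\top(1,v_{i,X})\}$, which tends to $\int(0,v)\{\ell^\top(1,v_X)\}\,dm$.

Their sum tends to $\xi$, which proves (13).

**Step 3: negative indices.** Suppose $k<0$ and $D_k=O(a_n^{-2})$ along a subsequence, and take $\beta_n=\hat\beta_k$. By (7),
$$\mathbb P_n[(w-1)\varphi_k'(w)]=O(a_n^{-2}),\qquad\mathrm{TV}(w)=O(a_n^{-1}).$$
For $k<0$ and $w>2$, we have $\varphi_k'(w)\ge1-1/w\ge1/2$. All terms $(w_i-1)\varphi_k'(w_i)$ are nonnegative, so $\mathbb P_n[(w-1)1\{w>2\}]=O(a_n^{-2})$.

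On $\{w\le2\}$ we have $(w-1)^2\le|w-1|$. Splitting at $w=2$ and using (11),
$$\|a_n\mathbb P_ng\|=a_n\|\mathbb P_n[(w-1)g]\|\le O(a_n^{-1})+C\sqrt{\mathrm{TV}(w)}\to0 .$$
This contradicts $\delta_0\ne0$.

**Step 4: assembling the result.** Let $0\le k=O(a_n)$. The weights (12) have penalty
$$\mathbb P_n\varphi_k(w)\le\mathbb P_n[(w-1)\varphi_k'(w)]\le\epsilon(1-\epsilon)^{-r}/r\to0 .$$
Thus $L_n(\hat\beta_k)\le L_n(\hat\beta_I)+o(1)$, so $\hat\beta_k\to\beta^\star$. Steps 1 and 2 now give (i). At $k=\hat k$ they give $a_n^2\|D_{\hat k}\|\to e\rho\|J^{-1}\xi\|$.

For the matching lower bound, take any sequence of indices, and any subsequence on which $a_n^2\|D_k\|$ is bounded. By Step 3, eventually $k\ge0$, so (13) applies. With $x=r/a_n$,
$$a_n^2\|D_k\|=\frac{e^{(\rho+o(1))x}}x\,\{\|J^{-1}\xi\|+o(1)\}\ge e\rho\|J^{-1}\xi\|-o(1),$$
because $e^z\ge ez$. This proves (ii) and (iii). $\square$

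## APPENDIX E  PROOF OF PROPOSITION 1

If $\delta_0\ne0$, then $1/\hat\varepsilon=O_p(\sqrt{\log n})$. So $\tilde k=\hat k$ with probability tending to one.

Now let $\delta=0$ and $k=\tilde k$. Then $\Delta_n=O_p(n^{-1/2})$. The comparison with $\beta'$ in Appendix C gives $D_k=O_p(n^{-1/2})$, and (7) gives $\eta=O_p(n^{-1/2})$.

Since $\max_i\|W_i\|^2=O_p(\log n)$, condition (5) gives $|\gamma|\le\max_i|\eta^\top u_i|=O_p(n^{-1/2}\log n)$. As $0\le k\le\log n$, we obtain uniformly in $i$
$$w_i-1=\gamma-\eta^\top u_i+O_p(n^{-1}\log^3n).$$
The moment constraint and (6) then yield
$$\bar u(\hat\beta_k)=S\eta+o_p(n^{-1/2}),\qquad JD_k+G^\top\eta=o_p(n^{-1/2}).$$
Substituting $\bar u(\hat\beta_k)=\mathbb P_nU+G(\hat\beta_k-\beta^\star)+o_p(n^{-1/2})$ gives
$$(J+G^\top S^{-1}G)(\hat\beta_k-\beta^\star)=J(\hat\beta_I-\beta^\star)-G^\top S^{-1}\mathbb P_nU+o_p(n^{-1/2}).$$
The likelihood score has conditional mean zero given $W$, so it is uncorrelated with $U$. After scaling by $\sqrt n$, the right side is therefore asymptotically $\mathcal N(0,J+G^\top S^{-1}G)$, and the claim follows. $\square$
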